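# Nuclear Norm Minimization via One-Sided Reweighting: Near-Tight Iteration Bounds at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsieh and Olsen (2014) solve a $k\times k$ nuclear norm problem by alternating between a quadratically regularized solve and an update of a weight matrix. We determine, up to logarithmic factors, how many solves are needed when that update may be replaced by any rule at all. For nonnegative convex losses, scaled so that the optimal value is at most one, the worst-case number of exact solves needed for error $\varepsilon\le1/6$ is

$$\tilde\Theta\Big(\min\big\{(k/\varepsilon)^{1/2},\ (k^2/\varepsilon)^{1/3},\ k^2\big\}\Big).$$

The upper bound needs no smoothness, strong convexity or null space property, and it improves on the $O(\sqrt k/\varepsilon)$ bound given by smoothing and acceleration. It counts solves only, not the work between them. The lower bound holds for deterministic rules on least squares losses, and for randomized rules on smooth convex losses.

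## 1. Introduction

Consider the problem

$$F^*=\min_{S\in\mathbb R^{k\times k}}F(S),\qquad F(S)=f(S)+\|S\|_*, \tag{1}$$

where $f:\mathbb R^{k\times k}\to[0,\infty]$ is closed and convex. We call $f$ *admissible* if $F^*\le1$. This is only a normalization. A problem with regularization parameter $\lambda$ and optimal value at most $\Phi$ takes this form once $f(S)$ is replaced by $f(\Phi S/\lambda)/\Phi$.

The active subspace method of Hsieh & Olsen (2014) meets (1) in each outer iteration. Their solver Active ALT uses the auxiliary function

$$g(S,Z)=f(S)+h(S,Z),\qquad h(S,Z)=\tfrac12\operatorname{tr}(S^\top Z^{-1}S)+\tfrac12\operatorname{tr}Z,\qquad Z\succ0. \tag{2}$$

It minimizes over $S$, sets $Z=(SS^\top)^{1/2}$, and repeats. The weight is *one-sided*, since it multiplies $S$ from the left only. The same scheme underlies multi-task feature learning (Argyriou et al., 2008) and matrix versions of iteratively reweighted least squares (Fornasier et al., 2011; Mohan & Fazel, 2012).

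Existing rates concern particular weight updates. Beck (2015) proved sublinear rates for alternating minimization. Kümmerle et al. (2026) proved linear rates for nuclear norm reweighting under a null space property. They also showed that a single standard one-sided step can make very little progress. For general losses, smoothing (Nesterov, 2005) with acceleration (Beck & Teboulle, 2009) gives $O(\sqrt k/\varepsilon)$ solves. We know of no better published bound, and of no published lower bound that covers every weight update.

For vectors, better updates help a great deal. Following Christiano et al. (2011), Ene & Vladu (2019) minimize the $\ell_1$ norm over an affine subspace of $\mathbb R^k$ with $\tilde O(k^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ solves; see also Jambulapati et al. (2022). In (2), only the $S$-step touches the data. How few $S$-steps suffice if the weights are chosen as well as possible?

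We show that, up to powers of $\log(k/\varepsilon)$, the answer is

$$N(k,\varepsilon)=\begin{cases}(k/\varepsilon)^{1/2},& \varepsilon\ge k^{-1},\\ (k^2/\varepsilon)^{1/3},& k^{-4}\le\varepsilon\le k^{-1},\\ k^2,&\varepsilon\le k^{-4}.\end{cases}$$

Equivalently, $N$ is the minimum of the three expressions. Theorem 3 gives the upper bound, and Theorems 4 and 5 give the lower bounds.

**Applications.** The results cover two familiar problems in which each $S$-step is a linear system.

- **Regularized least squares.** Here $f(S)=\frac12\|\mathcal A(S)-b\|^2$ for a general linear map $\mathcal A$. The best deterministic rule uses $\tilde\Theta(N)$ solves in the worst case.
- **Linear constraints.** Here $f$ is the indicator of $\{\mathcal A(S)=b\}$, and the same bound holds. At constant accuracy, deterministic rules need order $\sqrt k$ solves, against $k^{1/3}$ for the $\ell_1$ norm. At accuracy $k^{-4}$ they need order $k^2$, whereas interior point methods take $\tilde O(\sqrt k)$ Newton steps (Nesterov & Nemirovskii, 1994).

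## 2. Background Material

Throughout, $0<\varepsilon\le1/6$, $\|\cdot\|_2$ is the spectral norm, and $\|E\|_Z^2=\operatorname{tr}(E^\top ZE)$.

A *solve* takes any $Z\succ0$ and returns the exact minimizer $S(Z)$ of $g(\cdot,Z)$, together with $f(S(Z))$. A *reweighting algorithm* knows $k$ and $\varepsilon$ and accesses $f$ only through solves. It may compute anything between solves and may output any matrix $\hat S$. It *succeeds* if $F(\hat S)\le F^*+\varepsilon$.

The function $h$ is jointly convex, and $\inf_Zh(S,Z)=\|S\|_*$. Hence $J(Z)=g(S(Z),Z)$ is convex, $F(S(Z))\le J(Z)$, and $\inf J=F^*$. Since $f\ge0$,

$$\operatorname{tr}Z\le2J(Z),\qquad \|Z^{-1/2}S(Z)\|_F^2\le2J(Z). \tag{3}$$

Fix a *floor* $\Gamma\succ0$ and a nonempty closed convex set $\mathcal D\subset\{Z\succeq\Gamma\}$. Let $Z_{\mathcal D}(X)$ be a minimizer of $h(X,\cdot)$ over $\mathcal D$; computing it takes no solve. Put $F_{\mathcal D}(X)=g(X,Z_{\mathcal D}(X))$. One round of alternating minimization satisfies the usual proximal gradient inequality, in a variable metric.

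**Lemma 1.** *For any $X$, let $Z=Z_{\mathcal D}(X)$, $S=S(Z)$ and $E=Z^{-1}(S-X)$. Then for all $V$,*

$$F_{\mathcal D}(V)\ge F_{\mathcal D}(S)+\tfrac12\|E\|_Z^2-\langle E,V-X\rangle .$$

Appendix 6.1 gives the proof. We also use two facts about log-concave distributions (Lovász & Vempala, 2007).

- **(L1)** Every halfspace containing the centroid has probability at least $1/e$.
- **(L2)** A real log-concave variable with $\mathbb E\xi^2\le1$ satisfies $\Pr(|\xi|>t)\le e^{1-t}$ for $t>1$.

## 3. The Proposed Method

The method halves the error in phases. Within a phase it minimizes $J$ over several sets that share one floor. It then averages the results to obtain the next floor. The parameters are

$$p=\max\{40,\lceil2\log_2k\rceil\},\quad q=1-\tfrac1p,\quad \eta=\tfrac1{3p},\quad L=p^2,\quad \alpha=\tfrac1{32L},\quad \Lambda=13p^3k,$$

so that $k\le\Lambda\le2^p$. We measure how far $W$ extends beyond $Y$ by

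$$\psi(Y,W)=\operatorname{tr}\big[(Y^{-1/2}WY^{-1/2})^q\big].$$

This function is nonnegative, concave and $q$-homogeneous in $W$. It is nonincreasing in $Y$.

**Algorithm 1: Reweighting with central floors**

1. Set $Y=I$ and $\delta=k$.
2. While $\delta>\varepsilon$, run the following phase. Its calls to Algorithm 2 all use $\Gamma=\alpha Y$, $\Delta=\alpha\delta$ and $\rho^2=2\Lambda(1+\delta)/\alpha$.
   - Obtain $\hat Z$ from Algorithm 2 on $\{Z\succeq\alpha Y\}$, started at $Y$.
   - Set $Y_0=Y$, $\varphi_0=\Lambda$ and $v_l=J(\hat Z)+\delta/4+2\alpha\delta(L-l)$.
   - For $l=0,\dots,L-1$:
     - Obtain $Z$ from Algorithm 2 on $\mathcal D_l=\{Z\succeq\alpha Y:\psi(Y_l,Z)\ge(1-2\eta)\varphi_l\}$, started at $\Lambda^2Y_l$.
     - If $J(Z)>v_l$, replace $Z$ by $\hat Z$.
     - Set $Y_{l+1}=Y_l+Z$ and $\varphi_{l+1}=(1-\eta)\varphi_l+k$.
   - Set $Y\leftarrow Y_L/(L+1)$ and $\delta\leftarrow\delta/2$.
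3. Output $S(Y)$.

### 3.1. Central weights

Ordinary smoothing uses the floor $(\varepsilon/k)I$. This adds little to the objective, but it forces short steps in every direction. We want a floor that is small only where all good weights are small.

Call $Y$ *$\delta$-central* if

$$J(Y)\le F^*+\delta,\qquad\text{and}\qquad \operatorname{tr}(Y^{-1}W)\le\Lambda\ \text{ whenever }J(W)\le F^*+\delta/2. \tag{4}$$

This is a weak form of the defining property of an analytic center. The bound $\Lambda=\tilde O(k)$ does not grow as $\delta$ decreases.

### 3.2. Step 1: Minimizing above a floor

We reduce this step to a *margin game*. A matrix $V$ with $\|V\|_*\le\rho$ is hidden. In each round the player proposes $C$ and receives a *cut* $D$, with $\|D\|_F=1$ and $\langle D,V-C\rangle\ge\gamma$.

**Lemma 2.** *Let $x=\rho/\gamma$. The player has a deterministic strategy under which the number of cuts is at most*

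$$M=O\Big(\min\big\{x^2,\ \sqrt k\,x\log(2+\sqrt k\,x),\ k^2\log(1+x)\big\}\Big).$$

Appendix 6.2 describes the three strategies, one for each regime of $N$. Each remains well defined on any sequence of unit matrices $D$, valid cuts or not.

**Algorithm 2: Minimizing $J$ over $\mathcal D$**

Input: $\Gamma,\mathcal D,\Delta,\rho$ and a start $Z_0\in\mathcal D$.

1. Set $K=\max\{1,\rho^2/\Delta\}$, $T=\lceil\min\{K^{1/2},(kK)^{1/3},k^2\}\rceil$, $\theta=1/T$ and $\gamma=\sqrt{T\Delta}$. Take $M$ from Lemma 2.
2. Set $X=S(Z_0)$. Let $j_0$ be the least positive integer with $2^{j_0}\Delta\ge J(Z_0)$.
3. For $\Delta'=2^{j_0-1}\Delta,\dots,2\Delta,\Delta$, start a new game and repeat the following $2T+M+1$ times.
   - With $C$ the current proposal, set $\bar X=(1-\theta)X+\theta\,\Gamma^{1/2}C$.
   - Set $Z=Z_{\mathcal D}(\bar X)$, $S=S(Z)$ and $E=Z^{-1}(S-\bar X)$.
   - If $F_{\mathcal D}(S)\le F_{\mathcal D}(X)-\theta\Delta'/2$, set $X\leftarrow S$. Otherwise, if $E\neq0$, give the player $D=\Gamma^{1/2}E/\|\Gamma^{1/2}E\|_F$.
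4. Output $Z_{\mathcal D}(X)$.

**Theorem 1.** *Let $f$ be admissible. The output $Z\in\mathcal D$ of Algorithm 2 satisfies $J(Z)\le J(W)+\Delta$ for every $W\in\mathcal D$ with $2J(W)\operatorname{tr}(\Gamma^{-1}W)\le\rho^2$. The number of solves is*

$$O\big(T\log(2kK)\,\log(2+J(Z_0)/\Delta)\big).$$

We prove this in Appendix 6.3, by showing that each solve gives either descent or a valid cut.

**Relationship to other accelerated methods.** This dichotomy is in the spirit of linear coupling (Allen-Zhu & Orecchia, 2017), and Bubeck & Lee (2016) also combine acceleration with cutting planes. The first and third strategies in Lemma 2 are the perceptron (Novikoff, 1962) and the center of gravity method (Levin, 1965). The second takes centroids under a matrix Laplace density. Its nearly linear dependence on $x$ is a matrix counterpart of the $\tilde O(1/T)$ rate of Bullins et al. (2026) for Euclidean Lipschitz functions on the $\ell_1$ ball.

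### 3.3. Step 2: Updating the floor

Approximately maximizing $\log\det W$ over a sublevel set does not restore (4). One missed direction can dominate $\operatorname{tr}(Y^{-1}W)$ while hardly changing the log determinant. The function $\psi$ detects such a direction, because it is close to the trace. The next inequality, proved in Appendix 6.4, shows that adding a near-maximizer of $\psi$ to $Y$ makes progress.

**Lemma 3.** *If $Y,Z,W\succ0$ and $\operatorname{tr}(Y^{-1}W)\le2^p$, then*

$$\psi(Y+Z,W)\le\psi(Y,Z+W)-\psi(Y,Z)+k.$$

## 4. Convergence Analysis

**Theorem 2.** *Let $f$ be admissible. Then $I$ is $k$-central, and each phase of Algorithm 1 turns a $\delta$-central weight into a $(\delta/2)$-central weight.*

Every call to Algorithm 2 has $K=\tilde O(k/\varepsilon)$, which gives the upper bound.

**Theorem 3.** *For every admissible $f$, Algorithm 1 succeeds after $O\big(N(k,\varepsilon)\log^9(k/\varepsilon)\big)$ solves.*

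Appendices 6.5 and 6.6 contain the proofs. The algorithm is deterministic. Its work between solves includes convex programs and, for small $\varepsilon$, exact centroids, so we make no claim about running time.

## 5. Lower Bounds

Put $m=\lfloor10^{-5}N(k,\varepsilon)\rfloor$. We have not optimized the constant.

### 5.1. Least squares: deterministic rules

**Theorem 4.** *Every deterministic reweighting algorithm that makes fewer than $m$ solves fails on some admissible loss $\frac12\|\mathcal A(S)-b\|^2$. It also fails on the indicator of some affine subspace with $F^*\le1$.*

The construction, in Appendix 6.7, is a resisting oracle in the sense of Nemirovski & Yudin (1983). It builds a chain of equations, each with two new measurements. The two newest measurements have equal norm under the current weight, so the solve treats them equally. Equal treatment satisfies every later equation automatically, and the rest of the chain stays hidden.

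### 5.2. Other losses: randomized rules

**Theorem 5.** *For every randomized reweighting algorithm that makes fewer than $m/20$ solves, there is an admissible $C^\infty$ loss on which it succeeds with probability at most $3/5$.*

The loss is a locally smoothed maximum of affine functions, as in Guzmán & Nemirovski (2015). Appendix 6.8 shows that a solve exposes at most two new pieces on average.

Theorems 3 and 5 determine the complexity for general convex losses up to logarithmic factors, with or without randomization. We leave open whether randomization helps for least squares. The hard losses are not instances of matrix completion or multivariate regression, which may be easier. Two-sided weights, such as those of Kümmerle et al. (2026), lie outside the model.

## 6. Appendix

### 6.1. Proof of Lemma 1

Let $Q=Z^{-1}X$. The gradient of $h(X,\cdot)$ at its minimizer $Z$ is $\frac12(I-QQ^\top)$. For $Z'\in\mathcal D$, completing the square and then using optimality of $Z$ gives

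$$h(V,Z')\ge\langle Q,V\rangle+\tfrac12\langle Z',I-QQ^\top\rangle\ge\langle Q,V\rangle+\tfrac12\langle Z,I-QQ^\top\rangle .$$

The right side equals $h(S,Z)+\langle Q,V-S\rangle-\frac12\|E\|_Z^2$.

Since $Z^{-1}S=Q+E$, optimality of $S$ gives $f(V)\ge f(S)-\langle Q+E,V-S\rangle$. Adding the two bounds,

$$F_{\mathcal D}(V)\ge g(S,Z)-\tfrac12\|E\|_Z^2-\langle E,V-S\rangle.$$

Finally, $g(S,Z)\ge F_{\mathcal D}(S)$ and $S=X+ZE$. ∎

### 6.2. Proof of Lemma 2

*First bound.* Start at $C=0$ and update $C\leftarrow C+\gamma D$. Each cut lowers $\|V-C\|_F^2$ by at least $\gamma^2$, so there are at most $x^2$ cuts. In particular, we may assume $x\ge1$ below.

For the other bounds, fix a log-concave probability measure $\pi$. Let $\mathcal K_t$ be the intersection of the halfspaces $\{V':\langle D_s,V'-C_s\rangle\ge0\}$ for $s\le t$. After $t$ cuts, propose the centroid of $\pi$ restricted to $\mathcal K_t$. By (L1),

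$$0<\pi(\mathcal K_t)\le(1-1/e)^t\le e^{-t/3}. \tag{5}$$

*Third bound.* Let $\pi$ be uniform on the Frobenius ball of radius $\rho+\gamma$. The ball of radius $\gamma$ about $V$ lies in $\mathcal K_t$. So (5) gives $t\le3k^2\log(1+x)$.

*Second bound.* Let $\pi$ have density proportional to $e^{-\beta\|\Xi\|_*}$, and let $\sigma_i$ be the singular values of $\Xi\sim\pi$. We need a second moment estimate of the kind proved by König et al. (1998), and give a direct argument.

The vector fields $\Xi$ and $\Xi\Xi^\top\Xi$ have divergences $k^2$ and $(2k+1)\|\Xi\|_F^2$. Integration by parts gives

$$\beta\,\mathbb E\sum\sigma_i=k^2,\qquad \beta\,\mathbb E\sum\sigma_i^3=(2k+1)\,\mathbb E\sum\sigma_i^2.$$

By Cauchy–Schwarz, $(\mathbb E\sum\sigma_i^2)^2\le\mathbb E\sum\sigma_i\cdot\mathbb E\sum\sigma_i^3$. Therefore $\mathbb E\|\Xi\|_F^2\le3k^3/\beta^2$. The law of $\Xi$ is invariant under signed permutations of rows and of columns, so its entries are uncorrelated and have equal variance. Thus $\mathbb E\langle D,\Xi\rangle^2\le3k/\beta^2$ whenever $\|D\|_F=1$.

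Set $z=\sqrt{3k}\,x$, $\ell=8+2\log z$ and $\beta=\sqrt{3k}\,\ell/\gamma$. Then $\beta\rho=\ell z$, and (L2) gives $\Pr(|\langle D,\Xi\rangle|>\gamma)\le e^{1-\ell}$.

Suppose there are $t=\lceil3(\ell z+1)\rceil\le4\ell z$ cuts. Since $te^{1-\ell}\le\frac12$, a union bound gives $\Pr(V+\Xi\in\mathcal K_t)\ge\frac12$. Translation by $V$ changes the density by a factor of at most $e^{\beta\rho}$. Hence $\pi(\mathcal K_t)\ge\frac12e^{-\ell z}$, which contradicts (5). ∎

### 6.3. Proof of Theorem 1

Fix such a $W$, and put $U=S(W)$ and $V=\Gamma^{-1/2}U$. Then $0\le F_{\mathcal D}(U)\le J(W)$. By (3),

$$\|V\|_*\le\|\Gamma^{-1/2}W^{1/2}\|_F\,\|W^{-1/2}U\|_F\le\rho .$$

Call $F_{\mathcal D}(X)-F_{\mathcal D}(U)$ the gap. It starts at most $2^{j_0}\Delta$ and never increases. We show that stage $\Delta'$ reduces it from at most $2\Delta'$ to at most $\Delta'$.

Apply Lemma 1 at $\bar X$ with test points $X$ and $U$, weighted by $1-\theta$ and $\theta$:

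$$(1-\theta)F_{\mathcal D}(X)+\theta F_{\mathcal D}(U)\ge F_{\mathcal D}(S)+\tfrac12\|E\|_Z^2-\theta\langle\Gamma^{1/2}E,V-C\rangle .$$

Suppose the gap exceeds $\Delta'$ and $X$ is not replaced. Using $Z\succeq\Gamma$,

$$\theta\langle\Gamma^{1/2}E,V-C\rangle>\tfrac12\theta\Delta'+\tfrac12\|E\|_Z^2\ge\sqrt{\theta\Delta'}\,\|\Gamma^{1/2}E\|_F .$$

So $E\ne0$, and $D$ is a valid cut with margin $\sqrt{\Delta'/\theta}\ge\gamma$. This happens at most $M$ times, while $2T$ replacements lower the gap by $\Delta'$. The stage therefore reaches its goal. At the end,

$$J(Z_{\mathcal D}(X))\le F_{\mathcal D}(X)\le J(W)+\Delta.$$

For the count, note that $x^2\le K/T$. By the choice of $T$, one of $x^2\le T$, $\sqrt k\,x\le T$ and $k^2\le T$ holds. Hence $M=O(T\log(2kK))$, and there are $j_0$ stages. ∎

### 6.4. Proof of Lemma 3

The function $\psi$ is invariant under a common congruence of its arguments, so assume $Y=I$. For $x\ge0$,

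$$x^q=c\int_0^\infty s^{q-1}\log(1+x/s)\,ds,\qquad c=\frac{q\sin\pi q}{\pi}\le\frac qp .$$

Consequently

$$\operatorname{tr}(Z+W)^q-\operatorname{tr}Z^q=c\int_0^\infty s^{q-1}\log\det\big(I+W^{1/2}(sI+Z)^{-1}W^{1/2}\big)\,ds.$$

The integrand is nonnegative, and $sI+Z\preceq s(I+Z)$ for $s\ge1$. Let $x_1,\dots,x_k\le2^p$ be the eigenvalues of $(I+Z)^{-1}W$. The right side is then at least

$$\sum_i c\int_1^\infty s^{q-1}\log(1+x_i/s)\,ds.$$

The $i$th term falls short of $x_i^q$ by

$$c\int_0^1s^{q-1}\log(1+x_i/s)\,ds\le\frac{\log(1+2^p)+1/q}{p}\le1.$$

Since $\sum_ix_i^q=\psi(I+Z,W)$, the lemma follows. ∎

### 6.5. Proof of Theorem 2

A minimizer $S^*$ of (1) has $\|S^*\|_F^2\le\|S^*\|_*\le1$, so $J(I)\le F^*+k/2$. If $J(W)\le F^*+k/2$, then (3) gives $\operatorname{tr}W\le k+2\le\Lambda$. Thus $I$ is $k$-central.

Now let $Y$ be $\delta$-central. For $W$ with $J(W)\le F^*+\delta/2$, put $W_\alpha=(1-\alpha)W+\alpha Y$. Convexity and (4) give

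$$W_\alpha\succeq\alpha Y,\qquad J(W_\alpha)\le J(W)+\alpha\delta\le1+\delta,\qquad \operatorname{tr}(Y^{-1}W_\alpha)\le\Lambda.$$

By Theorem 1, any call in this phase whose set contains $W_\alpha$ returns $Z$ with

$$J(Z)\le J(W)+2\alpha\delta. \tag{6}$$

Letting $J(W)\downarrow F^*$ in the first call gives $F^*\le J(\hat Z)\le F^*+\delta/16$. Hence

$$F^*+\delta/4\le v_L\le\dots\le v_0\le F^*+3\delta/8.$$

Also $\varphi_l\le\Lambda$ for all $l$, since $\eta\Lambda\ge k$. So the start $\Lambda^2Y_l$ lies in $\mathcal D_l$.

We claim that

$$\psi(Y_l,W)\le\varphi_l\quad\text{whenever }J(W)\le v_l. \tag{7}$$

For $l=0$, concavity and (4) give $\psi(Y,W)\le k^{1-q}\Lambda^q\le\Lambda$. Assume (7) for $l$. Let $Z$ be the output on $\mathcal D_l$, before any replacement, and take $W$ with $J(W)\le v_{l+1}$.

*Case 1: $J(Z)>v_l$.* If $\psi(Y_l,W)\ge(1-\eta)\varphi_l$, then concavity and $\alpha\le\eta$ place $W_\alpha$ in $\mathcal D_l$. Then (6) gives $J(Z)\le v_l$, a contradiction. Hence

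$$\psi(Y_{l+1},W)\le\psi(Y_l,W)<(1-\eta)\varphi_l\le\varphi_{l+1}.$$

*Case 2: $J(Z)\le v_l$.* Apply (7) to $(Z+W)/2$. Since $2^q\le2-1/p$, this gives $\psi(Y_l,Z+W)\le(2-3\eta)\varphi_l$. Lemma 3 applies because $\operatorname{tr}(Y_l^{-1}W)\le\Lambda$. Using $Z\in\mathcal D_l$,

$$\psi(Y_{l+1},W)\le(2-3\eta)\varphi_l-(1-2\eta)\varphi_l+k=\varphi_{l+1}.$$

This proves (7).

Let $Y'=Y_L/(L+1)$. Every added matrix has $J\le v_0$, so

$$J(Y')\le F^*+\frac{\delta+3L\delta/8}{L+1}\le F^*+\delta/2.$$

If $J(W)\le F^*+\delta/4$, then every eigenvalue $x$ of $Y_L^{-1}W$ is at most $2^p$, and so $x\le2x^q$. By (7),

$$\operatorname{tr}(Y'^{-1}W)\le2(L+1)\varphi_L\le2(p^2+1)\big(e^{-p/3}\Lambda+3pk\big)\le\Lambda .$$

Thus $Y'$ is $(\delta/2)$-central. ∎

### 6.6. Proof of Theorem 3

By Theorem 2, the output satisfies $F(S(Y))\le J(Y)\le F^*+\varepsilon$.

There are $O(\log(k/\varepsilon))$ phases, each with $p^2+1$ calls to Algorithm 2. In every call,

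$$K=2\Lambda(1+1/\delta)/\alpha^2=O(p^7k/\varepsilon),\qquad\text{so}\qquad T=O(p^{7/2}N).$$

Since $\Lambda^2Y_l\succeq Y$, we have $J(\Lambda^2Y_l)\le J(Y)+\frac12\Lambda^2\operatorname{tr}Y_l$, which is polynomial in $k$ by (3). So $p$ and both logarithms in Theorem 1 are $O(\log(k/\varepsilon))$. Multiplying gives the bound. ∎

### 6.7. Proof of Theorem 4

*Setup, shared with Appendix 6.8.* Assume $m\ge1$. Let $n=2\lfloor k/6\rfloor\ge k/6$ and $r=\lfloor10m/n\rfloor+1$. The definition of $m$ gives

$$5m\le\frac{n^2}{64},\qquad r\le n,\qquad \frac{m^2r}{n}\le\frac{6m^2}{k}+\frac{360m^3}{k^2}\le\frac1{2400\,\varepsilon}. \tag{8}$$

Fix disjoint index sets $I_1,I_2,I_3$ of sizes $r,n,n$.

Suppose $X$ is supported on $I_2\times I_1$ and $\|X\|_F\le1/(2\sqrt r)$, so that $\|X\|_*\le\frac12$. Write its reduced SVD as $\sum\sigma_ju_jv_j^\top$, pick $a\in I_1$, and set

$$S_X=\sum_j\sigma_j(u_j+v_j)(u_j+v_j)^\top+(1-2\|X\|_*)\,e_ae_a^\top. \tag{9}$$

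This matrix is positive semidefinite with trace one. It is supported on $(I_1\cup I_2)^2$, and its $I_2\times I_1$ block is $X$.

*The loss.* Let $\Pi$ be the coordinate projector onto $I_1\cup I_2$, and let $\sigma=1/(2\sqrt{mr})$. We will choose $A_1,\dots,A_m$ supported on $I_2\times I_1$, and $B_1,\dots,B_m$ supported on $I_2\times I_3$. Define the measurements

$$\mu_i(S)=\big(\langle\Pi,S\rangle,\ (\langle A_l,S\rangle)_{l\le i},\ (\langle B_l,S\rangle)_{l\le i}\big)$$

and the affine spaces

$$\mathcal P_i=\Big\{(1,a,b)\in\mathbb R^{1+2i}:\ a_l+b_l+2\sum_{j<l}b_j=\sigma\ \text{ for all }l\le i\Big\}.$$

Let $f_i(S)=\frac\kappa2\operatorname{dist}(\mu_i(S),\mathcal P_i)^2$ with $k/\varepsilon\le\kappa\le\infty$. This is a least squares loss for finite $\kappa$, and we read it as an indicator for $\kappa=\infty$. The final loss is $f=f_m$. Note that $f_i\le f$.

*The adversary.* We may assume that the algorithm makes exactly $m-1$ solves. On receiving $Z_i$, we choose $A_i$ and $B_i$ as below. We then answer according to $f_i$, and call the returned matrix $S_i$. After seeing the output $\hat S$, we choose the last pair in the same way with $Z_m=I$.

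Both $A_i$ and $B_i$ must be orthogonal to:

- $Z_i\Pi$;
- $S_j,\ A_j,\ B_j,\ Z_iA_j,\ Z_iB_j$ for all $j<i$;
- $\hat S$, if $i=m$.

These are at most $5m$ linear conditions. Split $\mathbb R^{I_2}$ into $\mathcal E_-$ and $\mathcal E_+$, spanned by the bottom and top $n/2$ eigenvectors of the $I_2\times I_2$ block of $Z_i$.

Since $nr/2>5m$, some $\hat A_i$ with $\|\hat A_i\|_F=1$ and columns in $\mathcal E_-$ meets the conditions.

We choose each $B_i$ with $\|B_i\|_F=1$. The sum $\sum_{j<i}B_j$ then has squared Frobenius norm below $m$, so fewer than $n/4$ of its singular values exceed $2\sqrt{m/n}$. Consider the matrices on $I_2\times I_3$ with columns in $\mathcal E_+$ whose column and row spaces are orthogonal to the corresponding singular vectors. They form a space $\mathcal U\otimes\mathcal V$ whose factors have dimensions $d_1,d_2\ge n/4$.

Among the matrices in this space that meet the conditions and have spectral norm at most one, take an extreme point. Say it has $s$ singular values equal to one. We count dimensions as in Pataki (1998). If $(d_1-s)(d_2-s)>5m$, a nonzero perturbation on the complementary singular spaces would be feasible with both signs. So $(d_1-s)(d_2-s)\le n^2/64$, which forces $s\ge n/8$.

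Normalizing this matrix gives $B_i$ with $\|B_i\|_2\le\sqrt{8/n}$. Adding $B_i$ leaves the large singular components of the previous sum unchanged. By induction,

$$\Big\|\sum_{j\le i}B_j\Big\|_2\le2\sqrt{m/n}+\sqrt{8/n}\le\beta:=5\sqrt{m/n}. \tag{10}$$

Finally, set $A_i=t_i\hat A_i$ with $t_i=\|B_i\|_{Z_i}/\|\hat A_i\|_{Z_i}$. The choice of $\mathcal E_\pm$ ensures $t_i\ge1$.

*The answers are correct for $f$.* Fix $i<m$, and let $D=A_i-B_i$. The reflection

$$S\mapsto S-2\langle D,S\rangle\,Z_iD/\|D\|_{Z_i}^2$$

preserves $h(\cdot,Z_i)$. Since $\|A_i\|_{Z_i}=\|B_i\|_{Z_i}$, it exchanges $\langle A_i,S\rangle$ and $\langle B_i,S\rangle$. By the orthogonality conditions, it fixes the other coordinates of $\mu_i$. The set $\mathcal P_i$ is invariant under the same exchange.

The minimizer $S_i$ is unique, so the reflection fixes it. Hence the point $(1,a,b)\in\mathcal P_i$ nearest to $\mu_i(S_i)$ has $a_i=b_i$. Its $i$th equation becomes $2\sum_{j\le i}b_j=\sigma$, so padding it with zeros gives a point of $\mathcal P_m$.

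All later measurements of $S_i$ vanish, and therefore $f(S_i)=f_i(S_i)$. Since $f\ge f_i$, the matrix $S_i$ and its value are also the correct answer for $f$.

*The optimum.* The $\hat A_l$ are orthonormal. Thus $X=\sigma\sum_l\hat A_l/t_l$ has $\|X\|_F\le1/(2\sqrt r)$ and $\langle A_l,X\rangle=\sigma$ for every $l$. The matrix $S_X$ of (9) has $f(S_X)=0$, so $F^*\le1$.

*The output.* Let $B=\sum_{j<m}B_j$ and $d=\operatorname{dist}(\mu_m(\hat S),\mathcal P_m)$. Both $A_m$ and $B_m$ are orthogonal to $\hat S$. The first coordinate and the last equation of $\mathcal P_m$ give

$$|\langle\Pi,\hat S\rangle-1|\le d,\qquad |2\langle B,\hat S\rangle-\sigma|\le2\sqrt m\,d.$$

The matrices $\Pi$ and $B$ occupy disjoint columns. By (10), $\|c_1\Pi+c_2B/\beta\|_2\le1$ whenever $c_1^2+c_2^2=1$. By duality,

$$\|\hat S\|_*\ge\sqrt{\langle\Pi,\hat S\rangle^2+\langle B,\hat S\rangle^2/\beta^2}\ \ge\sqrt{1+\frac{\sigma^2}{4\beta^2}}-d\sqrt k .$$

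By (8), $\sigma^2/(4\beta^2)=n/(400m^2r)\ge6\varepsilon$. Therefore

$$F(\hat S)\ge\sqrt{1+6\varepsilon}-d\sqrt k+\tfrac\kappa2d^2\ge1+2\varepsilon-\frac k{2\kappa}>F^*+\varepsilon.\qquad∎$$

### 6.8. Proof of Theorem 5

*A random loss.* Keep $n,r,I_1,I_2$ from Appendix 6.7. Put $\delta=2\varepsilon$, $\tau=6\delta\sqrt{mr}$ and $\nu=\min\{\varepsilon/2,\tau^2/n\}$.

Draw $m$ positions from $I_2\times I_1$ uniformly without replacement. Let $A_t$ have an independent random sign in the $t$th position and zeros elsewhere. Draw $b_1,\dots,b_m$ independently and uniformly from $[1,1+\delta]$. Define

$$G_t=I+\tau A_t,\qquad \ell_0=0,\qquad \ell_t(S)=b_t-\langle G_t,S\rangle\quad(1\le t\le m).$$

Let $\zeta_0,\dots,\zeta_m$ be independent, with a $C^\infty$ density that is positive exactly on $(0,\nu)$. Set

$$\chi(z)=\mathbb E_\zeta\max_t(z_t+\zeta_t),\qquad f(S)=\chi(\ell(S)).$$

Then $f$ is convex and $C^\infty$, and $0\le\max_t\ell_t\le f\le\max_t\ell_t+\nu$. The $t$th coordinate of $\nabla\chi(z)$ is the probability that $t$ attains the maximum. It is positive exactly when $z_t>\max_{s\ne t}z_s-\nu$.

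Apply (9) to $X=\sum_tA_t/(2\sqrt{mr})$. Then $\langle G_t,S_X\rangle=1+3\delta$ for all $t\ge1$. Scaling $S_X$ by $(1+\delta)/(1+3\delta)$ shows that $F^*\le1-\delta+\nu<1-\varepsilon$. So $f$ is admissible, and success requires $F(\hat S)<1$.

*Exposed pieces.* Fix the algorithm's random bits, and assume it makes exactly $R<m/20$ solves. Let $f^t\le f$ be the loss with piece $t\ge1$ deleted. Write $Z_j^t$, $S_j^t$ and $\hat S^t$ for the weights, answers and output of the run on $f^t$. Define

$$v_j^t=\ell_t(S_j^t)-\max_{s\ne t}\ell_s(S_j^t)+\nu.$$

If $v_j^t\le0$, then $f(S_j^t)=f^t(S_j^t)$, and both losses give the same answer to $Z_j^t$. Say that $t$ is *exposed at solve $j$* if $j$ is the first index with $v_j^t>0$.

In that case the runs on $f$ and $f^t$ use the same $j$th weight $Z$. Let $S$ be the answer for $f$, and put $y=\nabla\chi(\ell(S))$. Optimality says $Z^{-1}S=\sum_{u\ge1}y_uG_u$. Moreover $y_t>0$. Otherwise $S$ would also satisfy the optimality condition for $f^t$, giving $S=S_j^t$ and $v_j^t\le0$.

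*A bound on $y_t$.* Let $\omega=\sum_{i\in I_2}Z_{ii}$ and $\bar y=\sum_{u\ge1}y_u$. For $i\in I_2$, column $i$ of $Z^{-1}S$ equals $\bar ye_i$. Also, $y_u>0$ implies $\ell_u(S)>-\nu$, and hence $\langle G_u,S\rangle\le2$. Therefore

$$\bar y^2\omega\le\|Z^{-1}S\|_Z^2=\sum_{u\ge1}y_u\langle G_u,S\rangle\le2\bar y,\qquad\text{so}\qquad y_t\le2/\omega. \tag{11}$$

*Two pieces exposed together.* Suppose $s\neq t$ are exposed at the same solve $j$, with $\|A_s\|_Z\le\|A_t\|_Z$. Write $S'=S_j^t$ and $v=v_j^t$. Let $z'$ be $\ell(S')$ with coordinate $t$ lowered by $v$, and let $y'=\nabla\chi(z')$. Then $y'_t=0$ and $Z^{-1}S'=\sum_{u\ge1} y'_uG_u$. Monotonicity of $\nabla\chi$ gives

$$\|S-S'\|_{Z^{-1}}^2=\langle y-y',\ell(S')-\ell(S)\rangle=\langle y-y',z'-\ell(S)\rangle+y_tv\le y_tv.$$

Since $y_s>0$, we have $\ell_t(S)-\ell_s(S)\le\nu$. Consequently

$$v\le\ell_t(S')-\ell_s(S')+\nu\le2\nu+\tau\langle A_t-A_s,S-S'\rangle\le2\nu+2\tau\|A_t\|_Z\sqrt{y_tv}.$$

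The last term is at most $v/2+2\tau^2\|A_t\|_Z^2\,y_t$. With (11), we obtain

$$0<v_j^t\le4\nu+8\tau^2\|A_t\|_Z^2/\omega. \tag{12}$$

*Counting exposures.* Regard (12) as an event, with $Z$ and $\omega$ computed from $Z_j^t$. Condition on all pieces other than $t$, which fixes the run on $f^t$. The position of $A_t$ is uniform over at least $nr/2$ cells, so $\mathbb E\|A_t\|_Z^2\le2\omega/n$. Given $A_t$ as well, $v_j^t$ is uniform on an interval of length $\delta$. By (8), event (12) has probability at most

$$\frac{4\nu+16\tau^2/n}{\delta}\le\frac{1440\,\varepsilon mr}{n}\le\frac1m .$$

At each solve, all but at most one of the newly exposed pieces satisfy (12). The expected number of exposed pieces is therefore at most $2R<m/10$. By symmetry, piece $1$ is exposed with probability at most $1/10$.

*Conclusion.* If piece $1$ is never exposed, then $\hat S=\hat S^1$. The sign of $A_1$ is independent of its position and of $\hat S^1$. Thus $\langle A_1,\hat S^1\rangle\le0$ with probability at least $1/2$, and in that case

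$$F(\hat S^1)\ge\|\hat S^1\|_*+b_1-\operatorname{tr}\hat S^1\ge1.$$

The success probability is at most $\frac12+\frac1{10}=\frac35$. This bound survives averaging over the algorithm's random bits, so it holds for some fixed loss. ∎
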